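# Dependence on the Number of Sets in the Relaxed Cyclic Method for Multiple-Sets Split Feasibility Problems with a Slater Point

Claude

*Autonomous unpublished manuscript*

**Abstract** The self-adaptive cyclic method for the multiple-sets split feasibility problem projects onto $t$ sets in turn. Its relaxed form uses half-spaces built from subgradients. We determine how this replacement changes the dependence of the iteration count on $t$. Suppose that a Slater point is the center of a ball of solutions, and that the initial point is at most $\kappa$ radii away from it. Fix $\kappa$ and the number of sets in the image space, and put $m=\lfloor\kappa^2\rfloor$. Up to factors polylogarithmic in the tolerance and in a condition number of the constraint functions, the exact method needs $O(t)$ iterations and the relaxed method needs $O(t^m)$, in any Hilbert space. If $\kappa^2>2$ is not an integer, the exponent $m$ is attained. There are problems in $\mathbb R^m$, with each constraint function a maximum of at most two affine functions, on which the relaxed method needs order $t^m$ iterations to reach a fixed tolerance, while the exact method needs $O(t)$. Both bounds on the relaxed method apply to the classical method of cyclic subgradient projections.

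**Keywords** Multiple-sets split feasibility problem · Cyclic iteration method · Subgradient projection · Iteration complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 47J25

## 1 Introduction

The multiple-sets split feasibility problem (MSSFP) of Censor et al. [1] asks for a point of $t$ closed convex sets $C_i$ whose image under a linear operator lies in $r$ closed convex sets $Q_j$. Xu [2] proposed a cyclic method with a fixed step size. Wen, Peng and Tang [3] combined it with a self-adaptive step size of the kind used by López et al. [4]. They also introduced a relaxed cyclic method, in which every set is replaced by a half-space obtained from a subgradient, and gave the same weak convergence theorem for both methods. When the sets $Q_j$ impose no restriction, the relaxed method is the method of cyclic subgradient projections of Censor and Lent [5].

Under an interior point or Slater condition, methods of this kind converge linearly. See Gubin, Polyak and Raik [6] for exact projections, De Pierro and Iusem [7] for subgradient projections, and Bauschke and Borwein [8] for a general theory. Explicit rates are compared by Bargetz, Reich and Zalas [9]. For split problems, the closest results are those of Wang et al. [10] and of Cegielski, Reich and Zalas [11]. The estimates for products of operators in [9, 11] worsen as the number of sets grows, and they lead to iteration bounds polynomial in the regularity constants. For subgradient projections these constants involve the ratio $M$ of the Lipschitz constant to the Slater margin, normalized by the initial distance. This ratio can be very large even when the sets themselves are well conditioned.

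On the negative side, Goffin [12] showed that the relaxation method for linear inequalities is not polynomial, by means of badly conditioned systems. He et al. [13] recently established tight rates for Polyak's step size on several classes of functions. We know of no result that determines the dependence on $t$ of the relaxed method when the conditioning of the sets is fixed.

The purpose of this paper is to determine that dependence. We assume that a Slater point is the center of a ball of solutions, and that the initial point lies within $\kappa$ radii of it. We count *sweeps*, each consisting of $t$ iterations. Fix $\kappa$ and $r$, and put $m=\lfloor\kappa^2\rfloor$. Up to factors polylogarithmic in $M$ and in the tolerance, the exact method needs $O(1)$ sweeps and the relaxed method needs $O(t^{m-1})$. The exponent $m-1$ cannot be lowered when $\kappa^2>2$ is not an integer. In particular, no bound polynomial in $t$, $\kappa$, $\log M$ and the logarithm of the inverse tolerance holds for the relaxed method. We also prove a linear rate per sweep that does not involve $t$; the resulting number of sweeps is proportional to $M$.

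Three ingredients come from elsewhere. The first is the finite length of a sequence that is Fejér monotone with respect to a ball (see [14, Chap. 5]). The second is Novikoff's norm estimate for the perceptron [15], which we combine with a counting argument. The third is the nested counting familiar from worst-case examples for least-index pivot rules [16]. In our example the constraint functions force the cyclic method to imitate such a rule.

Section 2 fixes the notation and decomposes the iterations into elementary moves. Section 3 contains the upper bounds and Sect. 4 the lower bound. Section 5 compares the two methods, and Sect. 6 concludes.

## 2 Preliminaries

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear operator. We write $B(x,s)$ for a closed ball, $d$ for distance, $P$ for metric projection, and $a_+=\max\{a,0\}$. Let
$$C_i=\{x:c_i(x)\le0\}\quad(1\le i\le t),\qquad Q_j=\{y:q_j(y)\le0\}\quad(1\le j\le r),$$
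where $c_i$ and $q_j$ are continuous convex functions. The solution set is $\Omega=\bigcap_iC_i\cap\bigcap_jA^{-1}Q_j$. As in [3], accuracy is measured by the proximity function
$$g(x)=\frac12\sum_{i=1}^t\alpha_i\,d(x,C_i)^2+\frac12\sum_{j=1}^r\beta_j\,d(Ax,Q_j)^2,\qquad \alpha_i,\beta_j>0 .$$

Both cyclic methods of [3] have the form
$$u_n=x_n-\lambda_n\nabla p_n(x_n),\qquad x_{n+1}=P_{C^n_{[n]}}u_n,\qquad [n]=(n\bmod t)+1, \tag{1}$$
where
$$p_n(x)=\frac12\sum_{j=1}^r\beta_j\,d(Ax,Q_j^n)^2,\qquad \lambda_n=\frac{\rho_n\,p_n(x_n)}{\|\nabla p_n(x_n)\|^2}.$$
We set $\lambda_n=0$ if $p_n(x_n)=0$. We allow any $\rho_n\in[\underline\rho,4]$, where without loss of generality $0<\underline\rho\le1$.

The *exact method* takes $C_i^n=C_i$ and $Q_j^n=Q_j$. The *relaxed method* chooses $\xi_i^n\in\partial c_i(x_n)$ and $\eta_j^n\in\partial q_j(Ax_n)$, and takes
$$C_i^n=\{x:c_i(x_n)+\langle\xi_i^n,x-x_n\rangle\le0\},\qquad Q_j^n=\{y:q_j(Ax_n)+\langle\eta_j^n,y-Ax_n\rangle\le0\}.$$

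We make two assumptions throughout.

**(B1)** There are $z\in H_1$, $R>0$ and $\kappa\ge1$ such that $\|x_0-z\|\le R$ and $B(z,R/\kappa)\subset\Omega$.

**(B2)** There are $\mu>0$ and $L\ge\mu/R$ such that $c_i(z)\le-\mu$ and $q_j(Az)\le-\mu$ for all $i,j$. The subgradients of each $c_i$ on $B(z,R)$ have norm at most $L$, and those of each $q_j$ on $B(Az,\|A\|R)$ have norm at most $L/\|A\|$.

If the subdifferentials are bounded on bounded sets, as in [3], then (B1) and (B2) hold with suitable constants whenever there is a Slater point. For a tolerance $\delta>0$, put
$$M=\frac{LR}{\mu},\qquad \beta=\sum_j\beta_j,\qquad \Gamma=\sum_i\alpha_i+\|A\|^2\beta,\qquad \Lambda=\log_2\Big(2+M+\frac{\Gamma R^2}{\delta}\Big).$$
Let $N(\delta)$ be the first $n$ with $g(x_n)\le\delta$.

**Definition 2.1** A *cut* is an affine function $h$ on $H_1$ that is nonpositive on $\Omega$ and whose gradient $e$, called its *normal*, is a unit vector. A *move* is a cut together with a *length* $\ell\ge0$. If $f$ is convex, $f\le0$ on $\Omega$, and $0\ne\zeta\in\partial f(x_n)$, then
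$$h(x)=\frac{f(x_n)+\langle\zeta,x-x_n\rangle}{\|\zeta\|}\le\frac{f(x)}{\|\zeta\|} \tag{2}$$
is a cut. We say that it *comes from* $f$ and has *slope* $\|\zeta\|$.

We attach the following moves to iteration $n$. Write $i=[n]$ and $y_j=Ax_n-P_{Q_j^n}Ax_n$.

(a) There is a *$Q$-move* for each $j$ with $y_j\ne0$. Its cut is (2), with
- $f=f_j:=(L/\|A\|)\,d(A\,\cdot\,,Q_j)$ and $\zeta=\nabla f_j(x_n)$ for the exact method;
- $f=f_j:=q_j\circ A$ and $\zeta=A^*\eta_j^n$ for the relaxed method.

In both cases $\zeta\neq0$, because $f_j(x_n)>0\ge f_j(z)$. The normal is $A^*y_j/\|A^*y_j\|$, and $h(x_n)=\|y_j\|^2/\|A^*y_j\|$. The length is $\lambda_n\beta_j\|A^*y_j\|$. These normals all have positive inner product with $x_n-z$, so $\lambda_n$ is well defined.

(b) The exact method has a *$C$-move* if $u_n\notin C_i$. Its length is $\ell=\|u_n-x_{n+1}\|$ and its cut is $h(x)=\langle u_n-x_{n+1},x-x_{n+1}\rangle/\ell$. This cut is nonpositive on $C_i$.

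(c) The relaxed method has a *$C$-move* if $x_n\notin C_i^n$ or $u_n\notin C_i^n$. Its cut is (2) with $f=c_i$ and $\zeta=\xi_i^n$. Its length is $h(u_n)_+$, which may be zero.

Thus $x_n-u_n$ is the sum of the vectors $\ell e$ over the $Q$-moves. Likewise $u_n-x_{n+1}$ equals $\ell e$ for the $C$-move, or zero if there is none. Moreover,
$$\sum_{Q\text{-moves}}\ell\,h(x_n)=2\lambda_np_n(x_n)=\frac2{\rho_n}\|x_n-u_n\|^2. \tag{3}$$

**Definition 2.2** The $k$th *sweep* consists of the iterations $kt,\dots,kt+t-1$. A *window* $W$ is a finite block of consecutive sweeps. Its *points* are the $x_n,u_n,x_{n+1}$ with $n\in W$. Its *length* $\sigma(W)$ is the sum of the lengths of its moves.

Any two points of $W$ are at distance at most $\sigma(W)$. The cut of every move of $W$ is nonnegative at some point of $W$. Hence
$$h(x)\ge-\sigma(W)\quad\text{for every move of }W\text{ and every point }x\text{ of }W. \tag{4}$$

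**Lemma 2.1** *The following statements hold for both methods.*

(i) *If $B(y,s)\subset\Omega$ with $s>0$, then the moves made from iteration $n$ onward have total length at most $\|x_n-y\|^2/(2s)$. All $x_n$ and $u_n$ lie in $B(z,R)$, and the total length of all moves is at most $\kappa R/2$.*

(ii) *The slopes in (a) and (c) lie in $[L/M,L]$.*

*Proof* (i) Every cut satisfies $h(y)\le-s$. By (3) and $\rho_n\le4$,
$$\|u_n-y\|^2=\|x_n-y\|^2-2\sum\ell\,\big(h(x_n)-h(y)\big)+\|x_n-u_n\|^2\le\|x_n-y\|^2-2s\sum\ell,$$
where the sums run over the $Q$-moves. A $C$-move of positive length has $h(x_{n+1})=0$, so
$$\|x_{n+1}-y\|^2=\|u_n-y\|^2+2\ell h(y)-\ell^2\le\|u_n-y\|^2-2s\ell .$$
Summing over the iterations gives the first assertion. Taking $y=z$ and $s=R/\kappa$ gives the others.

(ii) The upper bound is immediate. In the relaxed method, the linearization of $f$ is positive at a point of $B(z,R)$ and at most $-\mu$ at $z$. Hence $\|\zeta\|\ge\mu/R=L/M$.

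For the exact method, (B2) gives $B(Az,\|A\|R/M)\subset Q_j$. With $\hat y=y_j/\|y_j\|$, the projection inequality yields $\langle\hat y,Ax_n-Az\rangle\ge\|A\|R/M$. Therefore $\|\zeta\|=(L/\|A\|)\|A^*\hat y\|\ge L/M$. ∎

**Lemma 2.2** *If a sweep of either method starts at $x$ and has length $\sigma$, then*
$$g(x)\le\frac{2\Gamma M^2}{\underline\rho^{\,2}}\,\sigma^2,\qquad d(x,\Omega)\le\frac{2M}{\underline\rho}\sqrt{\frac{\beta}{\min_j\beta_j}}\;\sigma .$$
*For the exact method with all $Q_j=H_2$, we also have $d(x,\Omega)\le\kappa\sigma$.*

*Proof* Let $x=x_n$, and let $n'$ be the iteration of the sweep with $[n']=i$. In both methods, a linearization of $c_i$ at $x_{n'}$ is nonpositive at $x_{n'+1}$. Thus $c_i(x_{n'})\le L\sigma$, and so $c_i(x)\le2L\sigma$. In the same way, $q_j(Ax)\le(L/\|A\|)\|y_j\|$.

The Cauchy–Schwarz inequality gives $\|\nabla p_n(x)\|^2\le2\beta\|A\|^2p_n(x)$. Hence
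$$\sigma^2\ge\|x_n-u_n\|^2\ge\frac{\underline\rho^{\,2}p_n(x)}{2\beta\|A\|^2},\qquad\text{and so}\qquad \sum_j\beta_j\,q_j(Ax)_+^2\le\frac{4\beta L^2\sigma^2}{\underline\rho^{\,2}} .$$

A convex function $f$ with $f(z)\le-\mu$ is nonpositive at $x+\vartheta(z-x)$ for $\vartheta=\min\{1,f(x)_+/\mu\}$. Applying this to $c_i$ and to $q_j\circ A$ gives
$$d(x,C_i)\le \frac{R}{\mu}\,c_i(x)_+,\qquad d(Ax,Q_j)\le\frac{\|A\|R}{\mu}\,q_j(Ax)_+ ,$$
and the bound on $g$ follows. Applying it to the maximum of all these functions gives the bound on $d(x,\Omega)$.

In the last case, $d(x,C_i)\le\sigma$ for all $i$, and we may assume $\sigma>0$. Put $\vartheta=\sigma/(\sigma+R/\kappa)$. The point $x+\vartheta(z-x)$ is a convex combination of $P_{C_i}x$ and a point of $B(z,R/\kappa)$. It therefore belongs to every $C_i$, and its distance from $x$ is at most $\kappa\sigma$. ∎

## 3 Upper Bounds for the Cyclic and Relaxed Cyclic Methods

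First, we give a linear rate per sweep in which $t$ does not appear.

**Theorem 3.1** *Assume (B1) and (B2), and put $E=(2M/\underline\rho)\sqrt{\beta/\min_j\beta_j}$. Each method converges in norm to a point $x^*\in\Omega$, and*
$$\|x_{kt}-x^*\|\le\frac{\kappa R}2\Big(1-\frac1{2\kappa E}\Big)^k,\qquad k\ge0.$$
*For the exact method with all $Q_j=H_2$, one may take $E=\kappa$.*

*Proof* Let $\sigma_k$ be the length of the $k$th sweep, and put $S_k=\sum_{l\ge k}\sigma_l$. Write $x=x_{kt}$, $\bar x=P_\Omega x$ and $D=d(x,\Omega)\le R$.

If $D=0$, then $S_k=0$. Otherwise let $y=\bar x+(D/R)(z-\bar x)$. By convexity, $B(y,D/\kappa)\subset\Omega$. Since $\|\bar x-z\|\le R$, we have $\|x-y\|\le2D$. Lemmas 2.1 and 2.2 now give
$$S_k\le2\kappa D\le2\kappa E\sigma_k=2\kappa E\,(S_k-S_{k+1}).$$
Also $S_0\le\kappa R/2$. Thus $\{x_n\}$ is a Cauchy sequence, and its limit satisfies $\|x_{kt}-x^*\|\le S_k$. The limit lies in $\Omega$ because $d(x_{kt},\Omega)\le E\sigma_k\to0$. ∎

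Second, we replace the factor $M$ by powers of $\log M$. Here the two methods behave differently. Put
$$T=r\ \text{ for the exact method},\qquad T=t+r\ \text{ for the relaxed method}.$$
Fix $\varepsilon\in(0,1/2)$ and let $G=2/(\underline\rho\,\varepsilon)$.

We say that a window $W$ *controls* a family $\mathcal F$ of cuts if each $h\in\mathcal F$ satisfies $h\le2G\sigma(W)$ at some point of $W$. The point may depend on $h$. Any window containing $W$ then also controls $\mathcal F$.

**Lemma 3.1** *There are a list $\mathcal L$ of $O(T\Lambda)$ families of cuts and a sublist $\mathcal L_0$ of $O(r\Lambda)$ families, with absolute implied constants, that have the following properties.*

(i) *Call a move of a window $W$ controlled if its cut belongs to a family in $\mathcal L$ that $W$ controls. The controlled moves have total length at least $(1-\varepsilon)\sigma(W)$.*

(ii) *Every sweep of positive length has a move whose cut belongs to a family in $\mathcal L_0$ that the sweep controls.*

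*Proof* Say that a slope has class $k$ if it lies in $(2^{-k-1}L,2^{-k}L]$. By Lemma 2.1, at most $2\Lambda$ classes occur. Let $\mathcal F(f,k)$ consist of all cuts of the run that come from $f$ and have a slope of class $k$.

For the exact method, $\mathcal L=\mathcal L_0$ consists of the families $\mathcal F(f_j,k)$ and one further family containing the cuts of all $C$-moves. Every window controls this last family, because it has a point in each $C_i$.

For the relaxed method, $\mathcal L_0$ consists of the families $\mathcal F(f_j,k)$ and $\mathcal F(*,k):=\bigcup_i\mathcal F(c_i,k)$. The list $\mathcal L$ also contains all the $\mathcal F(c_i,k)$.

(i) Write $\sigma=\sigma(W)$. Consider a move of $W$, made at iteration $n$, whose cut $h\in\mathcal F(f,k)$ has slope $s$ and satisfies $h(x_n)\le G\sigma$. Then $f(x_n)\le G\sigma s$. By (2), every $h'\in\mathcal F(f,k)$ satisfies $h'(x_n)\le2G\sigma$. Hence the move is controlled.

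Every $C$-move has $h(x_n)\le\sigma$, since $h(x_{n+1})\le0$. So only $Q$-moves with $h(x_n)>G\sigma$ can be uncontrolled. By (3), the sum of the nonnegative numbers $\ell h(x_n)$ over all $Q$-moves of $W$ is at most $2\sigma^2/\underline\rho$. The $Q$-moves with $h(x_n)>G\sigma$ therefore have total length at most $\varepsilon\sigma$.

(ii) For the exact method, and for a sweep without $C$-moves, this follows from the proof of (i). Otherwise, choose among the $C$-moves of the sweep one for which $c_{[n]}(x_n)$ is largest. Let its slope $s$ have class $k$, and let $\sigma$ be the length of the sweep.

The chosen value is at most $\sigma s$. At an iteration $n'$ without a $C$-move, $c_{[n']}(x_{n'})\le0$. Hence $c_{[n']}(x_{n'})\le\sigma s$ at every iteration $n'$ of the sweep. The sweep visits every index, so (2) shows that it controls $\mathcal F(*,k)$. ∎

**Theorem 3.2** *Assume (B1) and (B2), and let $m$ be a positive integer with $\kappa^2<m+1$. Then*
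$$N(\delta)=O\big(t\,r^m\Lambda^{2m}\big)\quad\text{for the exact method},$$
$$N(\delta)=O\big(t\,r\,(t+r)^{m-1}\Lambda^{2m}\big)\quad\text{for the relaxed method}.$$
*The implied constants depend only on $\kappa$, $m$ and $\underline\rho$.*

*Proof* Choose $\varepsilon\in(0,1/2)$ so small that
$$(m+1)(1-\varepsilon)^2>\kappa^2(1+4\varepsilon m), \tag{5}$$
and put $K=\lceil(4G+4)/\varepsilon\rceil$. Suppose that $g(x_{kt})>\delta$ for $0\le k<S$. We must show that $S=O(rT^{m-1}\Lambda^{2m})$.

*Step 1: a short window.* Let $J=\lceil\kappa^2/\varepsilon\rceil$. We may assume that $S\ge J$. Consider $J$ consecutive windows of $\lfloor S/J\rfloor$ sweeps each. By Lemma 2.1, one of them, say $W_0$, has length at most $\varepsilon R/\kappa$. We work inside $W_0$ from now on.

Fix a point $\bar x$ of $W_0$. By (4), the normal $e$ of any move of $W_0$ satisfies
$$\langle e,\bar x-z\rangle=h(\bar x)-h(z)\ge(1-\varepsilon)R/\kappa .$$
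Since $\|\bar x-z\|\le R$, any sum $w$ of $k$ such normals satisfies
$$\|w\|\ge k(1-\varepsilon)/\kappa. \tag{6}$$

By Lemmas 2.1 and 2.2, every window inside $W_0$ has its length between $\underline\rho\sqrt{\delta/(2\Gamma)}/M$ and $\kappa R/2$. These lengths therefore fall into $O(\Lambda)$ dyadic classes.

*Step 2: configurations.* A *$k$-configuration* consists of a window $W\subset W_0$, moves $v_1,\dots,v_k$ of $W$, and families $\mathcal F_1,\dots,\mathcal F_k\in\mathcal L$, subject to two conditions:

- the cut of $v_i$ belongs to $\mathcal F_i$, and $W$ controls $\mathcal F_i$;
- the sum $w$ of the $k$ normals satisfies $\|w\|^2\le k+4\varepsilon k(k-1)$.

By (5) and (6), there is no $(m+1)$-configuration.

*Step 3: merging.* Suppose that $K$ $k$-configurations have disjoint windows and the same families $\mathcal F_1,\dots,\mathcal F_k$, and that their lengths lie in one dyadic class. Let $W'$ and $W''$ be the first and last of these windows. Let $W$ be the smallest window containing all of them, and put $\sigma=\sigma(W)$. Then
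$$\sigma(W'),\ \sigma(W'')\le2\sigma/K .$$

Let $x$ and $x'$ be the initial and final points of $W$. Let $h$ be one of the $k$ cuts of the last configuration, with normal $e$. Since $W'$ controls its family, $h(x)\le(2G+1)\sigma(W')$. By (4), $h(x')\ge-\sigma(W'')$. Hence
$$\langle e,x-x'\rangle\le(4G+4)\sigma/K\le\varepsilon\sigma .$$

Let $w$ be the sum of the normals of the last configuration. The vector $x-x'$ is the sum of $\ell_ve_v$ over all moves $v$ of $W$, so
$$\sum_{v}\ell_v\langle w,e_v\rangle\le k\varepsilon\sigma .$$
By Lemma 3.1(i) and $\|w\|\le k$, the uncontrolled moves contribute at least $-k\varepsilon\sigma$ to this sum. The controlled moves have total length at least $\sigma/2$. Therefore some controlled move $v$ satisfies $\langle w,e_v\rangle\le4k\varepsilon$, and
$$\|w+e_v\|^2\le\|w\|^2+1+8k\varepsilon\le(k+1)+4\varepsilon(k+1)k .$$
Adding $v$ and its family to the last configuration gives a $(k+1)$-configuration with window $W$.

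*Step 4: counting.* We construct collections $\mathcal G_k$ of $k$-configurations. Each member carries a *signature* that determines its families and the dyadic class of its length. Members of $\mathcal G_k$ with the same signature will have disjoint windows.

By Lemma 3.1(ii), each sweep of $W_0$ gives a $1$-configuration with its family in $\mathcal L_0$. These form $\mathcal G_1$. The signature is the family together with the length class.

Given $\mathcal G_k$, list the members with a given signature in order of time. Divide them into consecutive groups of $K$, discarding a remainder of fewer than $K$. Merge each group by Step 3. Do this for every signature, and let $\mathcal G_{k+1}$ be the resulting collection.

The new signature consists of the old signature, the new family and the new length class. Two members of $\mathcal G_{k+1}$ with equal signatures arise from different groups of the same list. Their windows are therefore disjoint, as required.

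The number $\Sigma_k$ of possible signatures at stage $k\le m$ is $O\big(r\Lambda^2(T\Lambda^2)^{k-1}\big)$, and
$$|\mathcal G_k|\le K\,|\mathcal G_{k+1}|+K\,\Sigma_k .$$
Since $\mathcal G_{m+1}$ is empty,
$$\lfloor S/J\rfloor=|\mathcal G_1|\le\sum_{k=1}^mK^k\Sigma_k=O\big(rT^{m-1}\Lambda^{2m}\big).$$
This proves both bounds. ∎

*Remark 3.1* The difference between the methods comes from Lemma 3.1. One sweep of exact projections visits every $C_i$, so a single family suffices for all $C$-moves. In the relaxed method, a steep piece of $c_i$ can hide a shallow piece that is violated by a much greater distance. The next section shows that the resulting loss is real.

## 4 A Lower Bound for the Relaxed Cyclic Method

**Theorem 4.1** *Let $m\ge2$ be an integer, let $\kappa>\sqrt m$, and put $\delta=1/(200m)$. For every sufficiently large $t$ there are an MSSFP in $\mathbb R^m$ and an initial point with the following properties.*

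(i) *We have $A=I$, $r=1$, $Q_1=\mathbb R^m$, $\alpha_i=1/t$ and $\beta_1=1$. Each $c_i$ is a maximum of at most two affine functions.*

(ii) *Assumptions (B1) and (B2) hold with the given $\kappa$, with $R$ independent of $t$, and with $M=O(t^m)$. In particular, $\Lambda=O(\log t)$.*

(iii) *For all choices of $\rho_n$ and of subgradients, the relaxed method has $N(\delta)\ge c\,t^m$.*

(iv) *The exact method has $N(\delta)=O(t)$.*

*The constant $c>0$ and the implied constants depend only on $m$ and $\kappa$.*

*Proof* *Step 1: the construction.* Choose $\nu\in(0,1/(2m))$ such that
$$\kappa_0:=\sqrt{\frac m{1-(m-1)\nu}}<\kappa .$$
Choose unit vectors $e_0,\dots,e_{m-1}\in\mathbb R^m$ with $\langle e_i,e_j\rangle=-\nu$ for $i\ne j$. They exist because the prescribed Gram matrix has least eigenvalue $1-(m-1)\nu>1/2$.

Use the coordinates $s_j(x)=\langle e_j,x\rangle$. A displacement by $-\ell e_j$ lowers $s_j$ by $\ell$ and raises every other coordinate by $\nu\ell$. Let $x_0$ have $s_{m-1}=1$ and all other coordinates zero. Then $\|x_0\|\le\sqrt2$.

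Put $b=\lfloor(t-1)/(m-1)\rfloor$. Take $t$ so large that $b\ge\max\{8,t/m\}$. Define
$$\Delta_{m-1}=\frac1b,\qquad \Delta_{j-1}=\frac{\nu\Delta_j}b\quad(2\le j\le m-1),$$
$$\omega=\frac{\Delta_1}2,\qquad\theta=\frac{\nu\omega}t,\qquad\theta_i=(t-i)\theta .$$

For $1\le j\le m-1$ and $1\le k\le b$, denote the index $i=(j-1)b+k$ by $(j,k)$, and call $j$ its *level*. For such an index put
$$a_i=s_j-(b-k)\Delta_j,\qquad c_i=\max\{\tau a_i,\ s_0-\theta_i\}.$$
For the remaining indices, which include $i=t$, put $c_i=s_0-\theta_i$.

We choose $\tau\in[\theta/4,\theta/2]$ as follows. Consider all points obtainable from $x_0$ by finitely many projections onto the half-spaces $\{a_i\le0\}$ and $\{s_0\le\theta_i\}$. They form a countable set that does not depend on $\tau$. We can therefore choose $\tau$ so that $\tau a_i=s_0-\theta_i>0$ holds at none of these points, for any $i$.

Let $\bar e$ be the unit vector in the direction of $\sum_je_j$. Then $\langle e_j,\bar e\rangle=1/\kappa_0$ for every $j$. Put
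$$z=-R_0\bar e,\qquad R=R_0+2,$$
where $R_0=R_0(m,\kappa)$ is so large that $R/\kappa\le R_0/\kappa_0$. All coordinates are nonpositive on $B(z,R/\kappa)$, so (B1) holds.

Take $\mu=\tau R_0/\kappa_0$, $L=1$ and $q_1\equiv-\mu$. Then (B2) holds, and
$$M=O(1/\theta)=O(t\,b^{m-1})=O(t^m).$$
This proves (i) and (ii). Since $g\le d(\cdot,\Omega)^2/2$, statement (iv) follows from Theorem 3.1 with $E=\kappa$.

*Step 2: one sweep of the relaxed method.* Here $p_n\equiv0$. By the choice of $\tau$ and induction, $c_{[n]}$ is differentiable at $x_n$ whenever it is positive there. An iteration with index $i$ is therefore of one of three kinds:

- it is *idle*, if $c_i(x_n)\le0$;
- it is a *main step*, which projects onto $\{a_i\le0\}$;
- it is a *masking step*, which projects onto $\{s_0\le\theta_i\}$.

All these half-spaces contain the origin. Hence $\|x_n\|\le\sqrt2$, and $\tau a_i(x_n)<\theta$ for all $i$ and $n$. A step sets one coordinate to a nonnegative value and raises the others, so all coordinates remain nonnegative. Since $c_t=s_0$, every sweep starts with $s_0=0$.

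After a masking step with index $i<t$, we have $s_0-\theta_{i+1}=\theta$. The next iteration is then also a masking step. Thus, once a masking step occurs, the rest of the sweep consists of masking steps.

Suppose that index $i$ makes a main step from a point $x$. All earlier steps of that sweep were main steps, so their total length is $s_0(x)/\nu$. Moreover,
$$s_0(x)<\theta_i+\tau a_i(x)<t\theta=\nu\omega .$$
Their total length is therefore less than $\omega$. Each index $i'<i$ satisfied $a_{i'}\le0$ just after its own iteration. Consequently,
$$\text{a main step with index }i\text{ from }x\quad\Longrightarrow\quad a_{i'}(x)\le\omega\ \text{ for all }i'<i. \tag{7}$$

Call a main step *long* if its length is at least $\omega$. We have also shown that *each sweep contains at most one long step*.

*Step 3: counting long steps.* Fix a level $j$, and start at an iterate with $s_j\ge b\Delta_j$. Follow the minimum of $b\Delta_j$ and all values taken by $s_j$ from then on. The coordinate $s_j$ decreases only in main steps of level $j$, and these set it to a multiple of $\Delta_j$. So the minimum always has the form $(b-k)\Delta_j$.

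While the minimum has this value and $k<b$, we have $a_{(j,k+1)}\ge\Delta_j>\omega$. By (7), no index $(j,k')$ with $k'\ge k+2$ can make a main step. The minimum therefore falls by exactly $\Delta_j$ each time it changes. We call the step causing such a fall a *descent*. A descent has length at least $\Delta_j$, so it is long.

A *pass at level $j$* is a stretch of the run from an iterate with $s_j\ge b\Delta_j$ to a later iterate with $s_j\le\omega$. It contains $b$ descents of level $j$.

Let $j\ge2$. Just after a descent of level $j$,
$$s_{j-1}\ge\nu\Delta_j=b\Delta_{j-1}.$$
Just before the next such descent, (7) applied to the index $(j-1,b)$ gives $s_{j-1}\le\omega$. So a pass at level $j-1$ lies between any two consecutive descents of level $j$. By induction, every pass at level $j$ contains at least $(b-1)^j$ long steps.

Let $n^*$ be the first $n$ with $s_{m-1}(x_n)\le1/2$. It is finite by Theorem 3.1. Since $s_{m-1}(x_0)=1=b\Delta_{m-1}$, at least $b/2$ descents of level $m-1$ occur before $n^*$. Hence at least $(b/2-1)(b-1)^{m-2}$ long steps occur before $n^*$. They lie in different sweeps, so
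$$n^*\ge t\big[(b/2-1)(b-1)^{m-2}-1\big]\ge c\,t^m .$$

Finally, let $n<n^*$. For each of the at least $b/4$ indices $i=(m-1,k)$ with $k\ge3b/4$,
$$d(x_n,C_i)\ge a_i(x_n)>1/4 .$$
Therefore
$$g(x_n)\ge\frac1{2t}\cdot\frac b4\cdot\frac1{16}\ge\frac1{128m}>\delta .$$
Thus $N(\delta)\ge n^*$, which proves (iii). ∎

*Remark 4.1* The gradient step is inactive in this example. No change of the step size rule in (1) can therefore remove the lower bound. The example is also a lower bound for the method of cyclic subgradient projections [5].

## 5 Comparison of the Two Methods

Table 1 collects the results for $r=1$ and fixed $\kappa$ and $\underline\rho$. Its second row follows from Theorem 3.1 and the inequality $g\le\Gamma d(\cdot,\Omega)^2/2$.

**Table 1** Number of sweeps needed to reach $g\le\delta$ under (B1) and (B2), for $r=1$, $m\geq2$ and $m<\kappa^2<m+1$

| | Exact method | Relaxed method |
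|---|---|---|
| Bound logarithmic in $M$ (Theorem 3.2) | $O(\Lambda^{2m})$ | $O(t^{m-1}\Lambda^{2m})$ |
| Bound linear in $M$ (Theorem 3.1) | $O(M\Lambda)$ | $O(M\Lambda)$ |
| Problem of Theorem 4.1, with $M=O(t^m)$ | $O(1)$ | at least $c\,t^{m-1}$ |

**Corollary 5.1** *Suppose that $\kappa^2>2$ is not an integer, and put $m=\lfloor\kappa^2\rfloor$. Consider the relaxed method on all problems with $r=1$ that satisfy (B1) and (B2). Let $a\ge0$.*

(i) *A bound of $O(t^a\Lambda^{a'})$ sweeps holds for some $a'\ge0$ if and only if $a\ge m-1$.*

(ii) *A bound of $O(M^a\Lambda^{a'})$ sweeps, uniform in $t$, holds for some $a'\ge0$ if $a\ge1$. It holds for no $a'$ if $a<1-1/m$.*

*Proof* The positive statements are Theorems 3.2 and 3.1. The negative statements follow by letting $t\to\infty$ in Theorem 4.1, where $\Lambda=O(\log t)$ and $M=O(t^m)$. ∎

Since $m$ can be arbitrarily large, the first power of $M$ in Table 1 is the smallest power that works for every $\kappa$.

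## 6 Conclusions

The exact and relaxed cyclic methods of [3] share a convergence theorem, but their worst-case costs differ. Under (B1) and (B2), with $r$ and $\kappa$ fixed, the exact method needs $O(t)$ iterations and the relaxed method needs $O(t^{\lfloor\kappa^2\rfloor})$, up to powers of $\Lambda$. The latter exponent is attained whenever $\kappa^2>2$ is not an integer, even for piecewise affine constraints and a fixed tolerance.

We do not claim that the powers of $\Lambda$ and of $r$ in Theorem 3.2 are optimal. For integer $\kappa^2$, our upper and lower exponents of $t$ differ by one. The corresponding question for the relaxed simultaneous method of [3] is not treated here.

## References

1. Censor, Y., Elfving, T., Kopf, N., Bortfeld, T.: The multiple-sets split feasibility problem and its applications for inverse problems. Inverse Probl. **21**, 2071–2084 (2005)
2. Xu, H.K.: A variable Krasnosel'skii–Mann algorithm and the multiple-set split feasibility problem. Inverse Probl. **22**, 2021–2034 (2006)
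3. Wen, M., Peng, J., Tang, Y.: A cyclic and simultaneous iterative method for solving the multiple-sets split feasibility problem. J. Optim. Theory Appl. **166**, 844–860 (2015)
4. López, G., Martín-Márquez, V., Wang, F., Xu, H.K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
5. Censor, Y., Lent, A.: Cyclic subgradient projections. Math. Program. **24**, 233–235 (1982)
6. Gubin, L.G., Polyak, B.T., Raik, E.V.: The method of projections for finding the common point of convex sets. USSR Comput. Math. Math. Phys. **7**(6), 1–24 (1967)
7. De Pierro, A.R., Iusem, A.N.: A finitely convergent "row-action" method for the convex feasibility problem. Appl. Math. Optim. **17**, 225–235 (1988)
8. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
9. Bargetz, C., Reich, S., Zalas, R.: Convergence properties of dynamic string averaging projection methods in the presence of perturbations. arXiv:1703.07803
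10. Wang, J., Hu, Y., Li, C., Yao, J.C.: Linear convergence of CQ algorithms and applications in gene regulatory network inference. Inverse Probl. **33**, 055017 (2017)
11. Cegielski, A., Reich, S., Zalas, R.: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. arXiv:1812.07450
12. Goffin, J.L.: On the non-polynomiality of the relaxation method for systems of linear inequalities. Math. Program. **22**, 93–103 (1982)
13. He, C., Gao, W., Jiang, B., Udell, M., Zhang, S.: New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231
14. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
15. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proceedings of the Symposium on the Mathematical Theory of Automata, vol. 12, pp. 615–622 (1962)
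16. Murty, K.G.: Computational complexity of complementary pivot methods. Math. Program. Stud. **7**, 61–73 (1978)
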